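# Kernel Recombination in Polylogarithmic Depth: Near-Exact for All Weights, Exact for Most

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian quadrature evaluates the likelihood in parallel, but selects each batch by recombination, which reduces $N$ weighted points to $n$ points with the same $n$ moments. Standard recombination removes points one after another. We show that polylogarithmically many rounds of linear algebra suffice, in two senses.

First, for arbitrary test functions and weights, a multiplicative random walk returns at most $n$ positively weighted points in $O(\log^3N\log(N/\varepsilon))$ expected rounds. The output is an exact recombination of the input after each input weight has been changed by a relative amount at most $\varepsilon$. For rational inputs and $\log(1/\varepsilon)$ polylogarithmic in the input length, this problem lies in deterministic NC.

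Second, if the weights carry independent uniform noise of inverse-polynomial relative size, we obtain an exact recombination in $O(\log^8N)$ rounds with high probability, again for arbitrary test functions.

Neither bound involves a condition number. The first algorithm retains the one-batch error guarantee of BASQ, up to a term of order $\varepsilon$.

## 1 Introduction

Bayesian quadrature (BQ) pays off when the likelihood is expensive, and batch BQ pays off further when many processors are available. The BASQ method of Adachi et al. [1] selects a batch by kernel recombination [2]. It draws a large weighted pool and keeps $n$ points that reproduce the pool's integrals of $n$ test functions. The aim is for larger batches to cost little additional time.

The selection is nevertheless sequential. Recombination algorithms follow the proof of Carathéodory's theorem: they move the weights along a null vector until one weight vanishes, and repeat. Grouping the points reduces the number of such moves to about $n\log(N/n)$, but each move needs the result of the previous one. Calling a linear programming (LP) solver, as BASQ does, gives no parallel guarantee either, since LP is P-complete [9]. The time needed to choose a batch therefore grows polynomially with its size, however many processors are used.

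This paper asks whether that is inherent. Geometrically, the task is to pass from a given point of a polytope to some vertex. We show that this takes polylogarithmic depth if the input weights may be changed by a tiny relative amount. We also show that no change is needed for most weight vectors. Exact recombination in polylogarithmic depth for *every* weight vector is not proved here.

## 2 Background

**Kernel recombination.** Let $A\in\mathbb R^{n\times N}$, with $n\le N$ and $N\ge3$, contain a row of ones, and let $w\in\mathbb R^N_{>0}$. In quadrature, the $i$-th column is $(1,\varphi_1(x_i),\dots,\varphi_{n-1}(x_i))^\top$ for pool points $x_i$ and test functions $\varphi_j$. A *recombination* of $w$ is a vector $v\ge0$ with $Av=Aw$ whose support indexes linearly independent columns. It has at most $n$ nonzero entries, and is a vertex of $\{y\ge0:Ay=Aw\}$.

A *classical step* takes a null vector supported on the current support and moves along it until a weight vanishes. Every such vector has entries of both signs. The direction can therefore be randomised so that the move has mean zero.

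**Batch Bayesian quadrature.** Let $\ell\sim\mathcal{GP}(m,K)$ and $Z_f=\int\ell(x)f(x)\,dx$ for a density $f$. The posterior standard deviation of $Z_f$, given the values of $\ell$ on a set of nodes, is at most the worst-case error of any quadrature rule on those nodes [26]. This is how recombination controls the integral variance.

**Rounds.** A *round* consists of a constant number of matrix products, ranks, pseudo-inverses and coordinatewise operations on matrices of order $O(N)$. It has arithmetic depth $O(\log^2N)$ with polynomially many processors. On rational inputs it can be carried out in NC [24, 25]. We use exact real arithmetic unless stated otherwise. Logarithms are natural, implied constants are absolute, and powers of two may have negative exponents.

**Gaussian conditioning.** Let $L\subset\mathbb R^I$ be a $k$-dimensional subspace with basis matrix $B$. For $\mu\in\mathbb R^I_{>0}$, put
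$$
C_\mu=B\,(B^\top\mathrm{diag}(\mu)B)^{-1}B^\top .
$$
This is the covariance of independent $\mathcal N(0,1/\mu_i)$ variables conditioned to lie in $L$. It is computed in one round from equations defining $L$, by the usual Gaussian process formula. It satisfies $C_\mu\mathrm{diag}(\mu)C_\mu=C_\mu$. The numbers $\mu_i(C_\mu)_{ii}$ lie in $[0,1]$ and sum to $k$.

## 3 Related works

**Recombination.** Litterer and Lyons [3] introduced the reduction by groups. Refinements reach $O(Nn+n^3\log(N/n))$ operations [4] (see also [5]), and there are randomised [6] and streaming [7] variants. Beling and Megiddo [8] accelerated the elimination by fast matrix multiplication. The worst-case guarantees of these methods involve polynomially many dependent steps. Approximate Carathéodory theorems [12] solve a different problem, in which the number of points grows polynomially in $1/\varepsilon$.

**Vertices of linear programs.** In optimisation, moving from a feasible point to a vertex is part of *crossover*, which is a sequential bottleneck of parallel LP solvers [11]. Path-following methods take about $\sqrt n$ iterations [10]. We know of no published algorithm that reaches $n$ points in polylogarithmically many rounds for general $A$, even with inverse-polynomial error.

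**Positive quadrature.** Hayakawa et al. [2] proved spectral error bounds for recombination. Recent work improves the rates of positive rules by oversampling [13] or by reweighting the pool [14]. Our concern is the depth of the selection.

**Techniques.** Martingales that preserve linear constraints appear in the cube method [15] and in the walk of Lovett and Meka [16]. Steps shaped by John's ellipsoid have been used for uniform sampling [17, 18]. Our potential is the D-optimal design criterion [20], a relative of Vaidya's volumetric barrier [19]. We compute designs by the iteration of Cohen et al. [21]. Theorem 2 is a smoothed analysis in the sense of [22], and reading random digits only when needed is related to the adaptive rounding of [23].

## 4 Proposed Method: the design walk

### 4.1 General idea

**Moving all weights at once.** We multiply every weight by a random factor of mean one, with the factors conditioned to preserve the moments. A positive martingale that keeps fluctuating tends to zero. Many weights therefore decay simultaneously, and we freeze each one once it is negligible.

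**Choosing the covariance.** The difficult stage is the end, when the null space has dimension $k\ll n$ and we cannot tell which of the remaining points should go. We take the covariance from a D-optimal design on the null space. Every step then reduces the log-volume of a local ellipsoid by $\Omega(k/\log N)$ in expectation. Only $O(k\log(N/\varepsilon))$ of log-volume is available, so the time needed to halve $k$ does not depend on $k$.

**From small weights to zero weights.** Small weights cannot always be set to zero together, because their constraints may be nearly dependent. For noisy weights there are few such coincidences, and a fraction $\Omega(1/\log N)$ of the nullity can be removed exactly in one move. To repeat this we need fresh noise. We obtain it by reading each weight only as accurately as its current size requires.

### 4.2 Algorithm

Let $\gamma$ be the largest power of two with $\gamma^2\le1/(25\log 24N)$. The routine $\mathrm{Design}(L,\theta)$ is given by Lemma 1 in Appendix A. For $\theta=1/2$ it returns $\mu>0$ with $\sum_i\mu_i\le2\dim L$ and $(C_\mu)_{ii}\le2$.

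> **Algorithm 1: Design walk**
>
> **Input:** a matrix $G$ with at most $N$ columns and a row of ones, a vector $z$ with entries in $[1,2]$, and $\varepsilon\in(0,1)$.
>
> 1. Let $I$ be the set of all column indices.
> 2. Obtain estimates $\hat z_i\in[z_i/2,z_i]$. *Freeze* (remove from $I$) every $i$ with $\hat z_i\le\varepsilon/2$.
> 3. Let $L=\{u\in\mathbb R^I:G_I\,\mathrm{diag}(\hat z_I)\,u=0\}$. If $L=\{0\}$, **return** $(z,I)$.
> 4. Let $\mu=\mathrm{Design}(L,1/2)$, and let $\kappa_i$ be the largest power of two not exceeding $\sqrt{\mu_i}$.
> 5. Draw independent uniform signs $\xi$, and put $\tilde u=\gamma\,C_\mu\mathrm{diag}(\kappa)\,\xi$.
> 6. Put $u=\tilde u$ if $\|\tilde u\|_\infty\le1/2$, and $u=0$ otherwise.
> 7. Update $z_i\leftarrow z_i+\hat z_iu_i$ for $i\in I$, and go to line 2.

The algorithm sees $z$ only through the estimates. We use this both to bound bit lengths and to keep the noise fresh.

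## 5 Convergence analysis

All proofs are in the appendices.

**Theorem 1 (all weights).** *Let $A$ and $w$ be as in Section 2, and let $\varepsilon\in(0,1)$.*

*(a) A randomised algorithm returns nonnegative vectors $v,r$ with disjoint supports such that*
$$
v\text{ is a recombination of }w-r,\qquad r\le\varepsilon w,\qquad \mathbb E[v+r]=w. \tag{1}
$$
*Its expected number of rounds is $O(\log^3N\,\log(N/\varepsilon))$.*

*(b) Suppose products and pseudo-inverses of order $n$ cost $O(n^\omega)$ operations. Then (1) can be achieved with $O(Nn)+n^\omega\,\mathrm{polylog}(N/\varepsilon)$ expected arithmetic operations.*

*(c) For rational input of length $s$, the first two properties in (1) can be achieved deterministically, with polynomially many processors, in parallel time polynomial in $\log s$ and $\log(1/\varepsilon)$.*

The number of points is at most $n$, with no oversampling. The error is a backward error in the weights, so it does not depend on how the test functions are scaled or how nearly dependent they are.

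**Theorem 2 (most weights).** *Let $A$ be as in Section 2, let $0<\sigma\le1$, and let $\mathcal B=\prod_i[a_i,a_i+\delta_i]$ with $0<\sigma a_i\le\delta_i\le a_i$. There is a randomised algorithm that, given $A$, $\mathcal B$ and $w\in\mathcal B$, returns an exact recombination of $w$. If $w$ is uniformly distributed on $\mathcal B$, then with probability at least $1-1/N$ it uses*
$$
O\big(\log^5N\,(\log^3N+\log(1/\sigma))\big)
$$
*rounds.*

Both the matrix and the box may be chosen adversarially. Only the position of $w$ inside the box is random.

We now return to quadrature. Let $K=K_0+K_1$, where $K_1$ is a kernel and $K_0(x,y)=\sum_{j<n}c_j\varphi_j(x)\varphi_j(y)$ with $c_j\ge0$. Assume $\int\sqrt{K(x,x)}f(x)\,dx<\infty$. Let $f=\lambda g$ for a density $g$. Draw $x_1,\dots,x_N$ independently from $g$, put $w_i=\lambda(x_i)/N$, and discard points of weight zero.

**Corollary 3.** *Let $\mathbf X_{\rm quad}$ be the at most $n$ points selected from this pool by Theorem 1(a). Then*
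$$
\mathbb E\sqrt{\mathrm{var}[Z_f\mid\mathbf X_{\rm quad}]}\le 2\int\!\sqrt{K_1(x,x)}\,f(x)\,dx+\sqrt{\frac{C_{K,f,g}}N}+\varepsilon\int\!\sqrt{K(x,x)}\,f(x)\,dx,
$$
*where $C_{K,f,g}=\int K(x,x)\lambda(x)f(x)\,dx-\iint K(x,y)f(x)f(y)\,dx\,dy$.*

By Cauchy–Schwarz, this implies the bound of [1, Theorem 1] up to the last term. Taking $\varepsilon=1/N$ gives $O(\log^4N)$ expected rounds. The extra inequality constraint of a "proper" recombination in [1] is not needed, because unbiasedness supplies it on average.

## 6 Discussion

Given the test functions on the pool, a batch with the BASQ guarantee can be selected in polylogarithmic depth. The only matrix computation required is Gaussian conditioning.

The result also applies to crossover. Suppose $w$ is optimal for $\min\{c^\top y:Ay=b,\ y\ge0\}$, where $A$ has a row of ones, and apply Theorem 1 on the support of $w$. By complementary slackness, $v$ is an optimal basic solution for the right-hand side $b-Ar$.

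We have not optimised constants or logarithmic exponents, and we make no claim about running times at practical batch sizes. Theorem 2 is proved in the real arithmetic model. Corollary 3 concerns one batch with a fixed kernel. It remains open whether exact recombination has polylogarithmic depth for every $w$. The obstacle to our argument is that, without noise, many constraints can agree to arbitrarily many digits.

## A Convergence analysis for all weights

### A.1 Computing a design

The following is a rounded version of the iteration in [21].

**Lemma 1.** *Let $L\subset\mathbb R^I$ have dimension $k\ge1$, with $|I|\le N$, and let $1/\theta$ be a positive integer. In $T=\lceil\theta^{-1}\log(N/\theta)\rceil$ rounds one can compute $\mu>0$ with $\sum_i\mu_i\le k+\theta$ and $(C_\mu)_{ii}\le e^\theta$ for all $i$.*

*Proof.* Put $\mu^1_i=\theta/N$. Let $\mu_i^{t+1}$ be the least positive multiple of $\theta/N$ that is at least $\mu_i^t(C_{\mu^t})_{ii}$. Then $\theta/N\le\mu_i^t\le1$ and $\sum_i\mu_i^t\le k+\theta$. Let $\mu$ be the average of $\mu^1,\dots,\mu^T$.

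If coordinate $i$ vanishes on $L$, then $(C_\mu)_{ii}=0$. Otherwise
$$
1/(C_\mu)_{ii}=\min\Big\{\sum_j\mu_ju_j^2:\ u\in L,\ u_i=1\Big\}
$$
is positive and concave in $\mu$, so $\log(C_\mu)_{ii}$ is convex. Hence
$$
\log(C_\mu)_{ii}\le\frac1T\sum_{t=1}^T\log\frac{\mu_i^{t+1}}{\mu_i^t}\le\frac{\log(N/\theta)}T\le\theta.\qquad\square
$$

### A.2 The walk

**Proposition 2.** *Algorithm 1 keeps $z$ positive and $Gz$ fixed, and $z$ is a bounded martingale. At termination the columns of $G_I$ are independent, and $z_i\le\varepsilon$ for $i\notin I$. From any state reached, the expected number of remaining steps is $O(\log^2N\log(N/\varepsilon))$. This holds for any rule that supplies the estimates in line 2 from the current state and the past.*

*Proof.* The increment $h=(\hat z_iu_i)_{i\in I}$ is symmetric in distribution. It lies in $L_I=\{h\in\mathbb R^I:G_Ih=0\}$ and satisfies $|h_i|\le z_i/2$. The row of ones gives $\sum_iz_i\le2N$. A frozen coordinate has $z_i\le2\hat z_i\le\varepsilon$ and never changes again. This proves everything except the time bound.

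For $i\in I$ we have $z_i>\varepsilon/2$ before a step, and $z_i>\varepsilon/4$ after it.

*Size of a step.* Write $C=C_\mu$ and $d_i^2=\mathbb E\tilde u_i^2=\gamma^2\sum_jC_{ij}^2\kappa_j^2$. Since $C\,\mathrm{diag}(\mu)C=C$,
$$
\gamma^2C_{ii}/4\le d_i^2\le\gamma^2C_{ii}\le2\gamma^2 .
$$
Hoeffding's inequality gives
$$
\sum_i\Pr(|\tilde u_i|>0.4)\le2Ne^{-1/(25\gamma^2)}\le1/12. \tag{2}
$$
A sum of independent signs satisfies $\mathbb E\tilde u_i^4\le3d_i^4$. By Cauchy–Schwarz, the truncation in line 6 removes at most $\sqrt{3/12}\,d_i^2$ of the second moment. Thus
$$
\mathbb Eu_i^2\ge d_i^2/2\ge\gamma^2C_{ii}/8. \tag{3}
$$

*The potential.* Let $k=\dim L_I$, and let $b_i^\top$ be the rows of an orthonormal basis matrix of $L_I$. Define
$$
M_\nu(z)=\sum_{i\in I}\nu_i\frac{b_ib_i^\top}{z_i^2},\qquad D(z,I)=\max_\nu\det M_\nu(z),
$$
where the maximum is over probability vectors, and $D=1$ if $k=0$. With $\Lambda=16/\varepsilon^2$, put
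$$
\Psi(z,I)=k\log\Lambda-\log D(z,I).
$$
We have $\sum_ib_ib_i^\top=\mathrm{Id}$ and $\varepsilon/4<z_i\le2N$. Hence $M_\nu(z)\preceq\Lambda\,\mathrm{Id}$ for every probability vector $\nu$, while the uniform one gives $M_\nu(z)\succeq\mathrm{Id}/(4N^3)$. Therefore
$$
0\le\Psi\le kH,\qquad H=\log(64N^3/\varepsilon^2). \tag{4}
$$

*Freezing does not increase $\Psi$.* Let $I'\subset I$. Regard $L_{I'}$ as a subspace of $L_I$, of dimension $k'$. Take $\nu$ optimal for $I$, and split $M_\nu(z)$ into blocks along $L_{I'}$ and its orthogonal complement.

The first block involves only indices in $I'$, so its determinant is at most $D(z,I')$. The second has determinant at most $\Lambda^{k-k'}$. Fischer's inequality gives $D(z,I)\le\Lambda^{k-k'}D(z,I')$. Equivalently, $\Psi(z,I')\le\Psi(z,I)$.

*A step decreases $\Psi$.* Take $\nu$ optimal at $z$, and write $M=M_\nu(z)$. By first-order optimality, $b_i^\top M^{-1}b_i/z_i^2$ is constant on the support of $\nu$. Its $\nu$-average is $k$, so the constant is $k$.

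By the Cauchy–Binet formula, the function
$$
t\mapsto\log\det\sum_i\nu_ie^{t_i}b_ib_i^\top/z_i^2
$$
is a log-sum-exp of linear functions, and so is convex. Its gradient at zero is $k\nu$. Taking $t_i=-2\log(1+h_i/z_i)$ yields
$$
\log D(z+h,I)\ge\log D(z,I)-2k\sum_i\nu_i\log(1+h_i/z_i).
$$
Since $h$ is symmetric and $-\log(1-x^2)\ge x^2$,
$$
\mathbb E\log D(z+h,I)-\log D(z,I)\ge k\sum_i\nu_i\,\mathbb E(h_i/z_i)^2. \tag{5}
$$

Put $\hat M=M_\mu(\hat z)$, so that $C_{ii}=b_i^\top\hat M^{-1}b_i/\hat z_i^2$. We have $\hat M\preceq4M_\mu(z)$ and $\sum_i\mu_i\le2k$. The optimality of $\nu$ therefore gives $(\det\hat M)^{1/k}\le8k(\det M)^{1/k}$. By (3) and the arithmetic–geometric mean inequality,
$$
\sum_i\nu_i\,\mathbb E(h_i/z_i)^2\ge\frac{\gamma^2}8\,\mathrm{tr}(M\hat M^{-1})\ge\frac{\gamma^2}8\,k\Big(\frac{\det M}{\det\hat M}\Big)^{1/k}\ge\frac{\gamma^2}{64}=:\beta .
$$
Each step thus decreases $\Psi$ by at least $\beta k$ in expectation.

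*Stopping.* Start from nullity $k$. While the nullity exceeds $k/2$, the expected decrease per step is at least $\beta k/2$. By (4) and optional stopping, the nullity falls to at most $k/2$ within $2H/\beta$ expected steps. At most $1+\log_2N$ such halvings bring it to zero, and $1/\beta=O(\log N)$. $\square$

### A.3 Proof of Theorem 1

**(a)** Let $G$ be $A\,\mathrm{diag}(w)$ with a row of ones appended. Run Algorithm 1 from $z=\mathbf 1$, taking $\hat z_i$ to be the largest power of two not exceeding $z_i$. Each step takes $O(\log N)$ rounds by Lemma 1.

At termination $G_I$ has independent columns, so $A_I$ has nullity at most one. If the nullity is one, apply a mean-zero classical step to the weights $(w_iz_i)_{i\in I}$. This makes their support independent.

Let $v$ be the resulting weights on $I$, and put $r_i=w_iz_i$ for $i\notin I$. Extend both vectors by zero. Then $A(v+r)=Aw$ and $r\le\varepsilon w$. The bounded martingale property gives $\mathbb E[v+r]=w$.

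**(b)** We use the grouping of [3], with $G$ as above. Start from $z=\mathbf 1$ with all indices active. While more than $4(n+1)$ indices are active, do the following.

Split the active indices into $2(n+1)$ groups whose sizes differ by at most one. Represent a group by the weight $\sum z_i$ and the column $\sum z_iG_i/\sum z_i$, where $G_i$ is the $i$-th column of $G$. Apply (a) to this instance with accuracy $\varepsilon/N$. Multiply $z$ on each group by the ratio of its new weight, in $v+r$, to its old weight. Deactivate the groups outside the support of $v$.

This preserves $Gz$ and $\mathbb Ez$. In particular $z_i\le N$ throughout, so deactivated coordinates are at most $\varepsilon$. At most $n+1$ groups survive, so the active set shrinks to at most $3/4$ of its size.

Finish by applying (a) to $A$ and the active weights $w_iz_i$, again with accuracy $\varepsilon/N$. Forming all the group sums costs $O(Nn)$. There are $O(\log N)$ calls to (a), each on matrices of order $O(n)$.

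**(c)** We first bound bit lengths. In (a), the numbers $\hat z_i$, $\kappa_i$ and $\gamma$ are powers of two with exponents $O(\log(N/\varepsilon))$. The entries of $\mu$ have $O(\log N)$ bits. Every increment therefore has bit length bounded by a fixed polynomial in $s$ and $\log(1/\varepsilon)$. Since $z$ is a sum of increments, its bit length stays polynomial.

To remove the randomness we use the following result [28, 29]. Suppose we are given polynomially many read-once branching programs of polynomial width, all reading the same $N$ bits in the same order. One can construct in NC a polynomial-size multiset of bit strings on which every program's acceptance probability is within $1/(100N)$ of its value under uniform bits.

For each $i$ with $d_i>0$, round the coefficients of the linear form $\xi\mapsto\tilde u_i$ to multiples of a power of two between $d_i/(200N)$ and $d_i/(100N)$. The rounded form $\bar u_i$ differs from $\tilde u_i$ by at most $d_i/100$, and its partial sums take polynomially many values. So the tests
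$$
|\bar u_i|>0.45\qquad\text{and}\qquad|\bar u_i|\ge0.49\,d_i
$$
are programs of the required kind.

Under uniform signs, the tests of the first type have total probability at most $1/12$, by (2). Each test of the second type has probability at least $\Pr(|\tilde u_i|\ge d_i/2)\ge3/16$, by the Paley–Zygmund inequality.

Construct the multiset and close it under negation, which leaves these probabilities unchanged. On it, for each $i$,
$$
\Pr\big(\|\tilde u\|_\infty\le1/2,\ |\tilde u_i|\ge0.48\,d_i\big)\ge\tfrac3{16}-\tfrac1{12}-\tfrac2{100}>0.08 .
$$
Hence $\mathbb Eu_i^2\ge d_i^2/60$. The proof of Proposition 2 now shows that some member of the multiset increases $\log D$ by at least $\beta'k$, where $\beta'=\beta/30$.

It remains to find such a member. Put $\theta=1/\lceil4/\beta'\rceil$. For all candidates $z'=z+h$ in parallel, apply Lemma 1 to $\mathrm{diag}(z')^{-1}L_I$. The resulting $\mu$ satisfies, for every probability vector $\nu$,
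$$
\Big(\frac{\det M_\nu(z')}{\det M_\mu(z')}\Big)^{1/k}\le\frac1k\sum_i\nu_i(C_\mu)_{ii}\le\frac{e^\theta}k .
$$
So the normalised design $\mu/\sum_i\mu_i$ attains $\log D(z',I)$ up to $2\theta k\le\beta'k/2$. Choose the candidate with the largest such determinant. Any common rational basis of $L_I$ can be used for this comparison.

Every step now decreases $\Psi$ by at least $\beta'k/2$, so $O(\log^2N\log(N/\varepsilon))$ steps suffice. The final classical step may take either direction. $\square$

## B Exact recombination for most weights

We may assume that $N$ exceeds an absolute constant. Put $\eta=1/(2^{13}\log N)$.

### B.1 Few coincidences

**Lemma 3.** *Let $z^0$ have at most $N$ independent coordinates, lying in $[1,2]$ and with densities at most $\Phi$. Let $L$ be a fixed $k$-dimensional subspace with orthonormal basis matrix $B$. For an integer $1\le q\le k$, put*
$$
\tau=\frac{N^{-3k/q}}{10N^{3/2}\Phi},\qquad\varepsilon=\frac{\tau^2}{2N}.
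$$
*With probability at least $1-N^{-k}$, the following holds for all $z$, $\hat z$ and $F$ simultaneously. Suppose that*

- *$z\in z^0+L$ is positive and $\|z\|_1\le2N$;*
- *$\hat z_i\in[z_i/2,z_i]$ for all $i$;*
- *$|F|\ge k$ and $z_i\le\varepsilon$ on $F$.*

*Then the orthogonal projection $P$ onto $\mathrm{diag}(\hat z)^{-1}L$ satisfies $\sum_{j\in F}(1-P_{jj})\le q$.*

*Proof.* Call a set $R$ with $k\le|R|\le k+q$ *deficient* if the row submatrix $B_R$ has at most $|R|-q$ singular values that are at least $\tau$. For such a set, fix an $|R|\times q$ matrix $Y$ with orthonormal columns and $\|Y^\top B_R\|\le\tau$.

Suppose some $z$ as in the statement has $z_i\le\tau$ on $R$. Since $\|z-z^0\|_2\le4N$,
$$
\|Y^\top z^0_R\|_2\le\sqrt N\tau+4N\tau\le5N\tau. \tag{6}
$$
By Cauchy–Binet, $Y$ has a $q\times q$ minor of absolute value at least $N^{-q/2}$. Conditioning on the coordinates outside that minor shows that $Y^\top z_R^0$ has density at most $(\sqrt N\Phi)^q$. So (6) has probability at most $(10N^{3/2}\Phi\tau)^q=N^{-3k}$.

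There are at most $N^{2k}$ sets $R$. Thus, with probability at least $1-N^{-k}$, no such $z$ is at most $\tau$ throughout a deficient set. Assume this event.

Given $z$, $\hat z$ and $F$, let $R=\{i:z_i\le\tau\}\supset F$. Every set of size $k+q$ is deficient, so $|R|<k+q$ and $R$ is not deficient. Hence $L$ has a subspace of dimension at least $|R|-q+1$ on which $\|h\|_2\le\|h_R\|_2/\tau$. Imposing $h_i=0$ on $R\setminus F$ leaves a subspace $L'$ of dimension at least $|F|-q+1$.

Let $h\in L'$ and $u=\mathrm{diag}(\hat z)^{-1}h$. Since $\hat z_i>\tau/2$ outside $R$,
$$
\|u_{F^c}\|_2\le\frac{2\|h_F\|_2}{\tau^2},\qquad\|u_F\|_2\ge\frac{\|h_F\|_2}\varepsilon .
$$
Therefore $\|u_{F^c}\|_2\le\|u\|_2/N$. Summing over an orthonormal basis of $\mathrm{diag}(\hat z)^{-1}L'$ gives
$$
\sum_{j\in F}P_{jj}\ge(1-N^{-2})\dim L'\ge|F|-q.\qquad\square
$$

### B.2 Prescribing many coordinates at once

**Lemma 4.** *Let $P$ be an orthogonal projection of order at most $N$, and put $F^\star=\{j:1-P_{jj}\le\eta/\log N\}$. Form $J$ by including each element of $F^\star$ independently with probability $\eta$. Given $J$, let $(\zeta_j)_{j\in J}$ be independent, of mean zero, and bounded by $2$ in absolute value. With probability at least $1-3N^{-7}$, the matrix $P_{JJ}$ is invertible and the vector $u=P_{\cdot J}P_{JJ}^{-1}\zeta$ satisfies $|u_i|\le1/2$ for all $i\notin J$.*

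The vector $u$ lies in the range of $P$, and $u_J=\zeta$.

*Proof.* We use the matrix Chernoff bound [27]. For independent positive semidefinite matrices $X_j$ of order at most $N$, with $\|X_j\|\le\rho$ and $\|\sum_j\mathbb EX_j\|\le\eta$, it gives
$$
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge8\eta\Big)\le N(e/8)^{8\eta/\rho}.
$$
Put $\Pi=\mathrm{Id}-P$. Apply the bound to $X_j=1_{j\in J}\,\Pi e_je_j^\top\Pi$ for $j\in F^\star$, with $\rho=\eta/\log N$. The sum has norm $\|\Pi_{JJ}\|$. So $\|\Pi_{JJ}\|\le8\eta$ except with probability $N^{-7}$.

On that event $P_{JJ}\succeq\mathrm{Id}/2$. For $i\notin J$ we also have
$$
\|P_{iJ}\|_2^2=\|\Pi_{iJ}\|_2^2\le\|\Pi_{JJ}\|\le8\eta .
$$
Thus $u_i=\alpha^\top\zeta$ with $\|\alpha\|_2^2\le32\eta$. Hoeffding's inequality gives $\Pr(|u_i|>1/2)\le2e^{-1/(1024\eta)}=2N^{-8}$. A union bound completes the proof. $\square$

### B.3 Proof of Theorem 2

**Reading the weights lazily.** Let $y$ denote the current weights, initially $w$. Call an index *live* if its weight is positive. For each live index we maintain an interval
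$$
y_i\in[\hat y_i,\hat y_i+\delta_i],\qquad\delta_i\le\hat y_i,
$$
initially the corresponding side of $\mathcal B$. Write $m_i=\hat y_i+\delta_i/2$ for its midpoint.

Each update adds a known vector $h\in\ker A$ to $y$, and the intervals are translated accordingly. The indices that remain live will always have $h_i\ge-\hat y_i/2$. If $\delta_i>\hat y_i$ after the translation, we bisect the interval and ask which half contains $y_i$. One bisection restores $\delta_i\le\hat y_i$, and afterwards $m_i/\delta_i\le4$.

The only other access to $y$ is to read a coordinate exactly when it is about to be set to zero. The *transcript* consists of the algorithm's random choices and all the answers received. Each question concerns one coordinate and is determined by the preceding transcript. By induction:

$(\ast)$ *Given the transcript, the live weights are independent and uniform on their intervals.*

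We track the remaining noise through $\Phi=\sum_{i\text{ live}}m_i/\delta_i$. It is at least one, and initially at most $2N/\sigma$.

**One phase.** Let $p=\hat y$ be the lower endpoints at the start of the phase. On the live indices, let $G$ be $A\,\mathrm{diag}(p)$ with a row of ones appended. Put $z_i=y_i/p_i\in[1,2]$ and $k=\dim\ker G$. The nullity of $A$ on the live indices is $k$ or $k+1$.

If $k<224\log N/\eta$, finish with $O(\log^2N)$ classical steps. Otherwise put $q=\lfloor k\eta/(2\log N)\rfloor$, and take $\varepsilon$ from Lemma 3 with the current value of $\Phi$. Since $k/q=O(\log^2N)$,
$$
\log(1/\varepsilon)=O(\log^3N+\log\Phi). \tag{7}
$$
The phase consists of three operations.

1. Run Algorithm 1 on $(G,z,\varepsilon)$, using the estimates $\hat z_i=\hat y_i/p_i$.
2. Compute the orthogonal projection $P$ onto $\mathrm{diag}(\hat z)^{-1}\ker G$, and draw $J$ as in Lemma 4. For each $j\in J$, toss a fair coin. On heads, read $y_j$ and put $\zeta_j=-y_j/\hat y_j$. On tails, put $\zeta_j=m_j/\hat y_j$.
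3. Compute $u$ as in Lemma 4, and update $y_i\leftarrow y_i+\hat y_iu_i$.

The last update preserves $Ay$ and sets every weight with heads to exactly zero. If the conclusion of Lemma 4 fails, or there are fewer than $\eta k/8$ heads, we omit that update and finish by classical steps. The output is therefore always an exact recombination.

**A phase makes progress.** Condition on the transcript at the start of the phase. Then $\ker G$ is fixed. By $(\ast)$, the starting vector $z^0$ has independent coordinates with densities $p_i/\delta_i\le\Phi$. So Lemma 3 applies.

When the walk ends, the unfrozen columns of $G$ are independent. The frozen set $F$ therefore has at least $k$ elements. Except with probability $N^{-k}$, we obtain $\sum_{j\in F}(1-P_{jj})\le q$. At most $q\log N/\eta\le k/2$ elements of $F$ can then lie outside $F^\star$. Hence $|F^\star|\ge k/2$.

Now condition on the transcript at the end of the walk, and on $J$. By $(\ast)$, the $\zeta_j$ are independent, have mean zero and are bounded by $2$. So Lemma 4 applies.

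Each element of $F^\star$ is selected and receives heads with probability $\eta/2$. By the Chernoff bound there are at least $\eta k/8$ heads, except with probability $e^{-\eta k/32}\le N^{-7}$.

Since $P_{JJ}$ is invertible, the coordinates in $J$ are linearly independent functionals on the null space. Removing the indices with heads thus lowers the nullity of $A$ on the live indices by at least $\eta k/8$. This is at least a fraction $\eta/16$ of that nullity. Consequently there are $O(\log^2N)$ phases.

**The noise lasts.** Given the transcript, a step of the walk translates each midpoint by an amount of mean zero. The subsequent bisections add at most $4N$ to $\Phi$.

By Proposition 2 and (7), the expected number of steps in a phase is $O(\log^2N(\log^3N+\log\Phi))$. By optional stopping, the expected value of $\Phi$ at the end of the walk is $O(N^2)$ times its value at the start. By Markov's inequality, the factor is $O(N^5)$ except with probability $N^{-3}$.

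The third operation at most doubles each midpoint, and its bisections add at most $4N$. Over $O(\log^2N)$ phases we therefore have, outside the exceptional events,
$$
\log\Phi=O(\log^3N+\log(1/\sigma))
$$
at the start of every phase.

**Counting rounds.** While this bound holds, the expected remaining length of the current walk is at most some
$$
T_0=O\big(\log^2N\,(\log^3N+\log(1/\sigma))\big)
$$
from any state. Each block of $2T_0$ steps therefore completes a walk with conditional probability at least $1/2$. So $O(\log^2N)$ blocks complete all phases, except with probability $N^{-2}$.

Each step takes $O(\log N)$ rounds, which gives the stated bound. The exceptional events have total probability $O(N^{-3}\log^2N)+N^{-2}\le1/N$. $\square$

## C Proof of Corollary 3

For a signed measure $\chi$, write $\|\chi\|_K^2=\iint K\,d\chi\,d\chi$. Identify weight vectors with measures on the pool, and $f$ with its probability measure. The worst-case error of the rule $v$ is $\|f-v\|_K$, so
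$$
\sqrt{\mathrm{var}[Z_f\mid\mathbf X_{\rm quad}]}\le\|f-w\|_K+\|r\|_K+\|w-r-v\|_K .
$$
By [1, Lemma 1], $\mathbb E\|f-w\|_K^2=C_{K,f,g}/N$. This bounds the first term.

For the second term, $r\le\varepsilon w$ gives $\|r\|_K\le\varepsilon\sum_iw_i\sqrt{K(x_i,x_i)}$.

The measure $w-r-v$ annihilates every $\varphi_j$, so its $K_0$-norm is zero. Since $0\le w-r\le w$,
$$
\|w-r-v\|_K=\|w-r-v\|_{K_1}\le\sum_i(w_i+v_i)\sqrt{K_1(x_i,x_i)} .
$$
Given the pool, (1) implies $\mathbb Ev\le w$. Finally, $\mathbb E\sum_iw_i\psi(x_i)=\int\psi f$ for every nonnegative measurable $\psi$. Taking expectations proves the claim. $\square$
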